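\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[lined,boxed,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Soft Fairness for Polynomially Many\\ Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratic optimization over subsets of $n$ nodes under $r$ linear fairness constraints, whose groups may overlap arbitrarily. We show that if each constraint may be missed by $\Delta n$, for any fixed $\Delta>0$, then polynomially many constraints can be enforced in randomized polynomial time. When a uniformly random subset meets the constraints in expectation, we attain, up to any fixed $\eps>0$, the unconstrained approximation ratios $2/\pi$ for positive semidefinite forms and $0.940$ for Max-2SAT. For Max-Cut with arbitrary targets we attain $0.858-\eps$; the previous guarantee was $0.843-\eps$ in quasi-polynomial time. The method also applies to minimum cuts and to densest subgraphs of linear size. Under the randomized exponential time hypothesis, a tolerance of $n/(\log n)^c$ already rules out every constant ratio for positive semidefinite forms, and every ratio above $1/2$ for Max-Cut. For exact constraints, we show that the worst-case gap between the projected semidefinite relaxation and the fair part of the solid cube is $(2+o(1))\ln r$.
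\end{abstract}

\section{Introduction}

Many tasks in graph mining ask for a set $S$ of nodes that optimizes a quadratic function of its indicator vector, such as the weight of a cut or of an induced subgraph. A requirement on how a protected group is represented in $S$ is a linear constraint on the same vector. Anagnostopoulos et al.~\cite{ABFMS} proposed to handle such a constraint softly, by projecting the data onto the subspace of fair vectors before rounding. They analyzed this method for two colors and a dense subgraph hidden in an expander. They suggested that soft constraints should be useful for algebraic optimization problems in general, and they left multiple and overlapping color classes open.

In this paper we give worst-case guarantees for soft fairness with many overlapping classes. The number of classes is large in several natural settings.

\paragraph{\bf Intersectional Groups}
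A selection can be balanced for gender and for age separately and still exclude older women~\cite{KNRW}. With $d$ binary attributes, protecting all conjunctions of at most $k$ of them takes $d^{O(k)}$ constraints, and protecting all conjunctions takes $3^d$.

\paragraph{\bf Fair Partitions}
Fair spectral clustering~\cite{KSAM} looks for a sparse cut that divides every group proportionally. As in~\cite{ABFMS}, the algorithm is a projection and its guarantee concerns a planted model.

\paragraph{\bf Representative Communities}
A large and well connected panel may have to mirror the population in many respects at once. This is a densest subgraph problem with one constraint per group.

\subsection{Contributions}

We allow every constraint to be missed by $\Delta n$, and we compare our solution with the best \emph{exactly} fair one. Our main result, Theorem~\ref{thm:main}, gives the guarantees in Table~\ref{tab:main}. For fixed $\Delta$ and $\eps$, the running time is polynomial in $n$ and in the number $r$ of constraints. We call the constraints \emph{centered} if a uniformly random subset meets them in expectation. This holds when every group is to be bisected. It also holds when we ask for equal representation of colors and the input is itself fair in the sense of~\cite{ABFMS}.

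\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Objective & Constraints & Guarantee & Known limit for $r\le1$\\
\midrule
Positive semidefinite form & centered & $2/\pi$ & $2/\pi$, NP-hard \cite{BRS15}\\
Max-2SAT & centered & $\alpha_{LLZ}\approx0.940$ & $\alpha_{LLZ}$, UGC \cite{Aus,BHZ}\\
Max-Cut & arbitrary & $0.858$ & $\approx0.858$, UGC \cite{AS}\\
Max-Cut & centered & $0.8736$ & $\approx0.8786$, UGC \cite{KKMO}\\
Minimum cut fraction & arbitrary & $2\sqrt{\OPT}$ & $\Omega(\sqrt{\OPT})$, SSEH \cite{RST}\\
Densest $\gamma n$-subgraph & proportional & $\Omega(\gamma\log\frac1\gamma)$ & $O(\gamma\log\frac1\gamma)$, SSEH \cite{GL}\\
\bottomrule
\end{tabular}
\caption{Guarantees of Theorem~\ref{thm:main}, up to $\eps$. UGC is the unique games conjecture and SSEH is the small set expansion hypothesis. The three decimal constants in the third column come from published computer-assisted inequalities (Fact~\ref{fact:ratios}).}
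\label{tab:main}
\end{table}

The limits in the first two rows hold without any constraint. For these problems, polynomially many centered soft constraints therefore cost nothing in approximation ratio. To our knowledge, the best earlier result for many overlapping constraints is that of Abbasi-Zadeh et al.~\cite{ABGNSS}. With the same notion of tolerance, they approximate Max-Cut within $0.843-\eps$ in time $n^{\poly(\log r,1/\eps,1/\Delta)}$.

An additive tolerance protects groups of linear size, and says nothing about groups much smaller than $\Delta n$. This restriction is close to necessary. Under the randomized exponential time hypothesis, with $r\le n$ and $\Delta=(\log n)^{-c}$ for any $c>0$, polynomial time cannot beat a random cut by a constant, and it gives no constant ratio for positive semidefinite forms (Theorem~\ref{thm:hard}).

Finally, we determine what projection alone achieves for exact constraints. On subspaces of codimension $r$, the worst-case gap between the semidefinite relaxation and the fair vectors in $[-1,1]^n$ is $(2+o(1))\ln r$, uniformly in $n$ (Theorem~\ref{thm:groth}).

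\paragraph{Overview of approach.}
Projection makes a relaxed solution fair, but rounding can bring the bias back. Suppose that a group consists of three equal blocks, which a relaxation maps to three planar unit vectors at angles of $120^\circ$. The vectors sum to zero, yet a random hyperplane always splits the group two to one.

The cause is a large principal component of the covariance matrix of the relaxed solution. If all its eigenvalues were at most $n/L$, Gaussian concentration would control $2^{\Omega(L)}$ groups at once. Reaching this state by conditioning takes a number of rounds of a semidefinite hierarchy that grows with $L\approx\log r$, and so takes quasi-polynomial time.

We avoid this in two steps. First, large eigenvalues may remain as long as their \emph{sum} is at most $\eta n$, since they then affect few nodes. Second, if their sum is larger, then guessing the projection of a solution onto these at most $L$ components reduces its squared distance from a known point by about $\eta n$. This can happen only $O(1/\eta)$ times in succession. If all guesses fail, we learn a valid inequality that cuts off the relaxed solution, and $O(L/\eta^2)$ such inequalities suffice at each level. For fixed $\eta$, the whole search solves $2^{O(L)}$ copies of the basic relaxation.

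\subsection{Related work}

\paragraph{Fair Dense Subgraphs}
For two colors, \cite{ABFMS} also relates the problem to densest at-most-$k$ subgraph and shows that the approximation threshold on fair graphs is $2$ under SSEH. Miyauchi et al.~\cite{MCST} treat several disjoint colors, and Lu et al.~\cite{LSK} add attribute quotas to densest $k$-subgraph. Our results do not improve the approximation of subgraphs of size $n^{1-\Omega(1)}$.

\paragraph{Global Constraints}
Raghavendra and Tan~\cite{RT} handle cardinality constraints by removing global correlation in the Lasserre hierarchy (see also~\cite{BRS11}) and then rounding with prescribed marginals. Their method needs a number of rounds polynomial in $r$. Austrin et al.~\cite{ABG} observed that for bisections the marginals may be scaled. We use the rounding schemes of these two papers unchanged. Abbasi-Zadeh et al.~\cite{ABGNSS} reduced the number of rounds to $\poly(\log r)$ by using a Brownian rounding with strong concentration.

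Our main new ingredient is the search procedure of Lemma~\ref{le:search}. Its closest relative is the recursive separation oracle of Guruswami and Sinop~\cite{GS}, which computes only the part of a hierarchy solution that a rounding algorithm reads. We also borrow eigenspace enumeration~\cite{Kol,ABS}, and the division into structured, small and pseudorandom parts familiar from strong regularity lemmas~\cite{Tao}.

\paragraph{Grothendieck Inequalities}
The ratio $2/\pi$ is due to Rietz~\cite{Rie} and, algorithmically, to Nesterov~\cite{Nes}. Nemirovski et al.~\cite{NRT} give a tight $\Theta(\log n)$ gap for arbitrary symmetric sections of the cube. Kisliakov~\cite{Kis} and Pisier~\cite{Pis} extended Grothendieck's theorem to quotients of $L_1$ by reflexive subspaces. Theorem~\ref{thm:groth} is a sharp finite-dimensional statement of this kind.

\subsection{Preliminaries and Notation}

A vector $x\in\{\pm1\}^n$ encodes the set $S=\{i:x_i=1\}$. We are given vectors $f_1,\dots,f_r\in[-1,1]^n$ and closed intervals $I_1,\dots,I_r$. By adding trivial constraints we may assume $r\ge2$.

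\begin{definition}[Fairness]
A vector $y\in[-1,1]^n$ is \emph{fair} if $\ip{f_j}{y}\in I_j$ for all $j$. It is \emph{$\Delta$-fair} if every $\ip{f_j}{y}$ is within $\Delta n$ of $I_j$. The constraints are \emph{centered} if $0$ is fair.
\end{definition}

Taking $f_j=\one_C$ bounds $|S\cap C|$ from above and below. Taking $f_j=\one_C-\one_{C'}$ compares two classes. Our objectives are quadratic polynomials $q(x)$, and all edge and clause weights are nonnegative. We assume that some $x\in\{\pm1\}^n$ is fair, and we let $\OPT$ be the best value of such a vector.

\paragraph{Moment pairs.}
A \emph{moment pair} $p=(\mu,X)$ consists of $\mu\in\R^n$ and a symmetric matrix $X$ with unit diagonal, such that $\Sigma=X-\mu\mu^T\succeq0$ and
\[
\nu_{ij}(a,b)=\tfrac14(1+a\mu_i+b\mu_j+abX_{ij})\ge0\qquad(i\ne j,\ a,b=\pm1).
\]
Thus $\nu_{ij}$ is a distribution on $\{\pm1\}^2$. Moment pairs form a compact convex set that contains $(x,xx^T)$ for all $x\in\{\pm1\}^n$. For a quadratic polynomial $Q$, we obtain $Q[p]$ by replacing $x$ with $\mu$ and $xx^T$ with $X$. This is affine in $p$.

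\paragraph{Norms and conventions.}
For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. We write $\|y\|_*^2=\|y\|^2/n$ and $\|p\|_*^2=\|\mu\|^2/n+\|X\|_F^2/n^2$. Every moment pair has $\|p\|_*^2\le2$. The letters $G$ and $\xi$ denote standard Gaussians, with distribution function $\Phi$. As usual, we describe algorithms as if convex programming, eigendecomposition and Gaussian sampling were exact.

\section{Flat Relaxations for Overlapping Groups}

\begin{theorem}\label{thm:main}
Let $\eps,\Delta\in(0,1)$. In each of the following cases, a randomized algorithm returns, with probability at least $1/2$, a $\Delta$-fair $x\in\{\pm1\}^n$ with the stated guarantee.
\begin{itemize}
\item[(a)] If $q(x)=x^TAx$ with $A\succeq0$ and the constraints are centered, then $q(x)\ge(2/\pi-\eps)\OPT$.
\item[(b)] For Max-2SAT with centered constraints, the ratio is $\alpha_{LLZ}-\eps$.
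\item[(c)] For Max-Cut, the ratio is $0.858-\eps$. With centered constraints it is $0.8736-\eps$.
\item[(d)] If the goal is to minimize the fraction of edge weight that is cut, then $x$ cuts a fraction of at most $2\sqrt{\OPT}+\eps$.
\item[(e)] Suppose the goal is to maximize the weight induced by $S$, one constraint is $|S|=\gamma n$ with $0<\gamma\le1/2$, and $(2\gamma-1)\one$ is fair. Then the ratio is $C\gamma\ln(1/\gamma)-\eps$ for an absolute constant $C>0$.
\end{itemize}
The running time is a fixed polynomial in the input size, multiplied by $(nr)^{\poly(1/\eps,1/\Delta)}$ in case (a) and by $r^{\poly(1/\eps,1/\Delta)}$ in the other cases.
\end{theorem}

The last assumption in (e) says that taking a $\gamma$ share of every group meets the constraints. The rest of this section proves the theorem. We first find a relaxed solution of the following kind, and then round it.

\begin{definition}
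A moment pair is \emph{$(\eta,L)$-flat} if $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0,\Sigma_1\succeq0$, $\|\Sigma_0\|\le n/L$ and $\tr\Sigma_1\le\eta n$.
\end{definition}

\subsection{Finding a Flat Solution}

Fix an objective $q$ to be maximized, a target value $v$, a number $\eta\in(0,1)$ and an integer $L\ge1$. Let $\mathcal K$ be the set of moment pairs with $\mu$ fair and $q[p]\ge v$. Let $\mathcal S$ be the set of fair $x\in\{\pm1\}^n$ with $q(x)\ge v$.

\begin{algorithm}[h]
\SetAlgoLined
\KwData{A point $a\in\R^n$ and a squared radius $\rho$}
\KwResult{An $(\eta,L)$-flat pair in $\mathcal K$, or \textsc{empty}}
\lIf{$\rho<0$}{\Return \textsc{empty}}
$\mathcal K'=\{p\in\mathcal K:B[p]\le\rho\}$, where $B(x)=\|x-a\|_*^2$\;
\While{$\mathcal K'\ne\emptyset$}{
 Let $p=(\mu,X)$ minimize $\|p\|_*$ over $\mathcal K'$, and let $\Sigma=X-\mu\mu^T$\;
 Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $n/L$\;
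 \lIf{$\tr(\Pi\Sigma)\le\eta n$}{\Return $p$}
 Let $\mathcal N\subseteq\mathrm{range}(\Pi)$ be a $\frac{\sqrt\eta}{2}$-net, in $\|\cdot\|_*$, of $\{y\in\mathrm{range}(\Pi):\|y\|_*\le2\}$\;
 \ForEach{$b\in\mathcal N$}{
  \lIf{\textsc{Search}$(\mu+b,\rho-\eta/4)$ returns a pair}{\Return it}
 }
 $\mathcal K'=\{p'\in\mathcal K':Q[p']\ge\rho-\eta/2\}$, where $Q(x)=\|(I-\Pi)(x-\mu)\|_*^2$\;\label{ln:cut}
}
\Return \textsc{empty}\;
\caption{\textsc{Search}$(a,\rho)$.}
\label{alg:search}
\end{algorithm}

\begin{lemma}\label{le:search}
\textsc{Search}$(0,1)$ runs in time $\exp(O(L\eta^{-1}\log(2/\eta)))$ times a fixed polynomial in the input size. If $\mathcal S\neq\emptyset$, it returns an $(\eta,L)$-flat pair in $\mathcal K$.
\end{lemma}

\begin{proof}
Any returned pair lies in $\mathcal K$ and is flat, with $\Sigma_1=\Pi\Sigma$. Since $\tr\Sigma\le n$, the rank of $\Pi$ is at most $L$.

We first bound the number of iterations in one call. Let $p=(\mu,X)$ and $p'=(\mu',X')$ be consecutive minimizers, and let $\Pi$ and $Q$ be derived from $p$. Since $B[p]=\tr\Sigma/n+\|\mu-a\|_*^2$, we have $\tr\Sigma\le\rho n$. Hence
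\[
Q[p]=\frac{\tr\Sigma-\tr(\Pi\Sigma)}{n}<\rho-\eta,
\]
while $Q[p']\ge\rho-\eta/2$. Using $\tr X'=\tr X$, $\|\Pi\|_F\le\sqrt L$ and $\|\mu\|_*\le1$, we get
\[
\frac\eta2\le Q[p']-Q[p]=-\frac{\ip{\Pi}{X'-X}+2\ip{(I-\Pi)\mu}{\mu'-\mu}}{n}\le\sqrt{L+4}\,\|p'-p\|_*.
\]
The point $p$ has minimum norm in a convex set containing $p'$. Therefore
\[
\|p'\|_*^2\ge\|p\|_*^2+\|p'-p\|_*^2\ge\|p\|_*^2+\frac{\eta^2}{4(L+4)},
\]
and there are at most $1+8(L+4)/\eta^2$ iterations.

If $\Pi$ has rank $d$, we take for $\mathcal N$ the points of norm at most $5/2$ in a cubic grid of spacing $\sqrt{\eta/d}$. Comparing volumes gives $|\mathcal N|\le(O(1)/\eta)^{L/2}$. The depth of the recursion is at most $4/\eta+1$. This proves the time bound.

Next we claim that if \textsc{Search}$(a,\rho)$ returns \textsc{empty}, then no $x\in\mathcal S$ satisfies $\|x-a\|_*^2\le\rho$. This is clear for $\rho<0$, and we use induction over the recursion. Suppose that line~\ref{ln:cut} is reached, so that all recursive calls of this iteration returned \textsc{empty}. Let $x\in\mathcal S$. Since $\|\Pi(x-\mu)\|_*\le2$, some $b\in\mathcal N$ is within $\sqrt\eta/2$ of $\Pi(x-\mu)$. By induction,
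\[
\rho-\frac\eta4<\|x-\mu-b\|_*^2\le Q(x)+\frac\eta4 .
\]
So the inequality added in line~\ref{ln:cut} holds at $(x,xx^T)$ for every $x\in\mathcal S$. If some $x\in\mathcal S$ had $\|x-a\|_*^2\le\rho$, its moment pair would stay in $\mathcal K'$, and the call could not return \textsc{empty}. This proves the claim. Every $x\in\mathcal S$ has $\|x\|_*^2=1$, and the lemma follows.
\end{proof}

In each application we run Lemma~\ref{le:search} for all $v$ in a grid, round every returned pair repeatedly, and output the best $\Delta$-fair sample. If $n<L$ we instead enumerate all $2^n$ solutions. We thus assume $n\ge L$.

\subsection{Concentration}

Given a flat pair, let $g^0\sim N(0,\Sigma_0)$ and $g^1\sim N(0,\Sigma_1)$ be independent, and put $g=g^0+g^1$. We use three standard estimates.

\begin{lemma}\label{le:conc}
Let $\zeta\in(0,1)$, $t>0$ and $f\in[-1,1]^n$.
\begin{itemize}
\item[(i)] For measurable $h:\R\to[-1,1]$, the function $\psi(y)=\E\, h(\sqrt{1-\zeta}\,y+\sqrt\zeta\,\xi)$ is $\zeta^{-1/2}$-Lipschitz.
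\item[(ii)] If each $\psi_i$ is $\zeta^{-1/2}$-Lipschitz, then $H=\sum_if_i\psi_i(g_i^0)$ satisfies
$\Pr[|H-\E H|>tn]\le2e^{-\zeta t^2L/2}$.
\item[(iii)] If the $x_i\in\{\pm1\}$ are independent, then $\Pr[|\ip{f}{x-\E x}|>tn]\le2e^{-\zeta t^2L/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $|\psi'|\le\zeta^{-1/2}\E|\xi|$, which proves (i). The function $H$ is $\sqrt{n/\zeta}$-Lipschitz in $g^0$. Since $\|\Sigma_0^{1/2}\|\le\sqrt{n/L}$, it is an $(n/\sqrt{\zeta L})$-Lipschitz function of a standard Gaussian vector, and (ii) is Gaussian concentration. Part (iii) follows from Hoeffding's inequality and $n\ge L$.
\end{proof}

\subsection{Positive Semidefinite Forms}

Here we need a rounding that shrinks the mean and the Gaussian part of every node by the same factor. The next lemma shows that a nonzero mean does not make this factor worse.

\begin{lemma}\label{le:circle}
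Let $\zeta\in(0,1)$, $c_0=\sqrt{2(1-\zeta)/\pi}$ and $y\sim N(0,\sigma^2)$, and let $m^2+\sigma^2\le1$. There is a $\zeta^{-1/2}$-Lipschitz function $\psi_{m,\sigma}:\R\to[-1,1]$ with
\[
\E\,\psi_{m,\sigma}(y)=c_0m\qquad\text{and}\qquad\E\,[y\,\psi_{m,\sigma}(y)]=c_0\sigma^2 .
\]
\end{lemma}

\begin{proof}
For $h(G)=\sign(G+t)$ we have $(\E h,\E[Gh])=(2\Phi(t)-1,\,2\Phi'(t))$. As $t$ varies, this vector takes every direction in the open upper half-plane. Its squared length is even in $t$, equals $2/\pi$ at $0$, and has derivative
\[
4\Phi'(t)\,\big(2\Phi(t)-1-2t\Phi'(t)\big)\ge0\qquad(t\ge0).
\]
So every point $(a,b)$ with $b>0$ and $a^2+b^2\le2/\pi$ equals $(\E h,\E[Gh])$ for some $h=\lambda\sign(\cdot+t)$ with $\lambda\in[0,1]$.

Let $\tau^2=(1-\zeta)\sigma^2+\zeta$. We take $(a,b)=(c_0m,\sqrt{2/\pi}\,\tau)$, which is admissible because $(1-\zeta)m^2+\tau^2\le1$. Put $G=(\sqrt{1-\zeta}\,y+\sqrt\zeta\,\xi)/\tau$ and $\psi_{m,\sigma}(y)=\E_\xi h(G)$. Then $\E\psi_{m,\sigma}=a$ and $\E[y\psi_{m,\sigma}]=b\,\E[yG]=c_0\sigma^2$. The Lipschitz bound is Lemma~\ref{le:conc}(i).
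\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $A\neq0$, and we scale it so that $\tr A=1$. Then $0\le q(x)\le n$. Set
\[
\zeta=\min(\eps,\Delta)/10,\qquad\eta=\zeta^3,\qquad L=\lceil2\zeta^{-3}\ln(16rn/\zeta)\rceil .
\]
A grid of step $\zeta/4$ for $v$ yields a flat pair with $\mu$ fair and $\ip AX\ge\OPT-\zeta/4$.

Let $\sigma_i,\sigma_{0i},\sigma_{1i}$ be the standard deviations of $g_i,g_i^0,g_i^1$. The set $J=\{i:\sigma_{1i}>\zeta\}$ has at most $\zeta n$ elements. Define
\[
\Psi_i=(1-2\zeta)\cdot\begin{cases}
\psi_{\mu_i,\sigma_i}(g_i)&\text{if }i\in J,\\[2pt]
\psi_{\mu_i,\sigma_{0i}}(g_i^0)+\sqrt{1-\zeta}\,\sigma_{1i}\sign(g_i^1)&\text{if }i\notin J.
\end{cases}
\]
Then $|\Psi_i|\le1-\zeta$. Given $\Psi$, we draw independent signs $x_i$ with means $\Psi_i$.

Let $c=(1-2\zeta)c_0$. A function of a Gaussian $y$ that is orthogonal to $y$ is orthogonal to every centered variable jointly Gaussian with $y$. By Lemma~\ref{le:circle} and $\E|G|=\sqrt{2/\pi}$, the vector $e=\Psi-c(\mu+g)$ thus satisfies $\E e=0$ and $\E[eg^T]=0$. It follows that
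\[
\E[xx^T]=c^2X+\E[ee^T]+\mathrm{diag}(1-\E\Psi_i^2)\succeq c^2X+\zeta I .
\]
Hence $\E q(x)\ge c^2\OPT+3\zeta/4$.

The vector $c\mu$ is fair, because $0$ and $\mu$ are. In $\ip{f_j}{\Psi-c\mu}$, the nodes of $J$ contribute at most $2\zeta n$ in absolute value, and the sign terms at most $\zeta n$. What remains is a centered sum to which Lemma~\ref{le:conc}(ii) applies. We use (ii) and (iii) with $t=\zeta$ and take a union bound. This shows that $x$ is $5\zeta$-fair, except with probability $4re^{-\zeta^3L/2}\le\zeta/(4n)$.

Let $Y=q(x)$ if $x$ is $\Delta$-fair and $Y=0$ otherwise. Then $0\le Y\le n$ and $\E Y\ge c^2\OPT+\zeta/2$. So $Y>c^2\OPT$ with probability at least $\zeta/(2n)$. Since $c^2\ge2/\pi-\eps$, it suffices to draw $O(n/\zeta)$ samples.
\end{proof}

\subsection{Sums of Local Payoffs}

In the remaining cases the objective is a sum of terms that each depend on two distinct nodes. For these we can reuse any Gaussian rounding with affine marginals.

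\begin{definition}
A \emph{scheme} with slope $c\in[0,1]$ and center $z\in[-1,1]$ assigns to each $m\in(-1,1)$ an efficiently computable function $h_m:\R\to[-1,1]$ with $\E\,h_m(G)=cm+(1-c)z$.

Let $\nu$ be a distribution on $\{\pm1\}^2$ with full support, means $m_1,m_2$ and correlation coefficient $\varrho$. The \emph{output of the scheme on $\nu$} is obtained by drawing standard Gaussians $G_1,G_2$ with correlation $\varrho$, and then independent signs with means $h_{m_1}(G_1)$ and $h_{m_2}(G_2)$.

The scheme has \emph{ratio $\alpha$} for a payoff $P:\{\pm1\}^2\to\R_{\ge0}$ if, for every such $\nu$, its output has expected payoff at least $\alpha\,\E_\nu P$.
\end{definition}

The \emph{threshold scheme} of slope $c$ has $z=0$ and $h_m(G)=\sign(G-t_m)$, where $1-2\Phi(t_m)=cm$. We quote the following two-variable inequalities, which were established with computer assistance.

\begin{fact}\label{fact:ratios}
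For the cut payoff, the threshold scheme has ratio $0.858$ at slope $1$~\cite{RT}, and ratio $0.8736$ at a slope close to $0.8645$~\cite{ABG}. For every disjunction of two literals, it has ratio $\alpha_{LLZ}\approx0.9401$ at slope $\alpha_{LLZ}$~\cite{LLZ,Aus,BHZ}.
\end{fact}

Let $\theta=\sqrt{1-\zeta}$. We obtain $\tilde\nu_{ij}$ from $\nu_{ij}$ by flipping each sign independently with probability $(1-\theta)/2$, which lies in $[\zeta/4,\zeta/2]$.

\begin{lemma}\label{le:round}
Let $\beta\in(0,1)$, $t=\Delta/5$ and $0<\zeta\le t$, and set
\[
\eta=\zeta(\beta t/2)^2,\qquad L=\lceil2\zeta^{-1}t^{-2}\ln(8r/\beta)\rceil .
\]
Consider a scheme such that $c=1$ or $z\one$ is fair. From an $(\eta,L)$-flat pair with $\mu$ fair, we can sample $x\in\{\pm1\}^n$ with two properties. Each $(x_i,x_j)$ is distributed as the output of the scheme on $\tilde\nu_{ij}$, and $x$ is $\Delta$-fair with probability at least $1-\beta$.
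\end{lemma}

\begin{proof}
The distribution $\tilde\nu_{ij}$ has means $m_i=\theta\mu_i$, variances $1-m_i^2=\theta^2\Sigma_{ii}+\zeta$, and covariance $\theta^2\Sigma_{ij}$. With independent $\xi_i$, put
\[
G_i=\frac{\theta g_i+\sqrt\zeta\,\xi_i}{\sqrt{1-m_i^2}},
\]
and draw the $x_i$ independently with means $h_{m_i}(G_i)$. This gives the first property.

Given $g^0$ and $g^1$, the $x_i$ are independent with means $\psi_i(g_i)$. Each $\psi_i$ is $\zeta^{-1/2}$-Lipschitz by Lemma~\ref{le:conc}(i). Writing $\psi(g)$ for the vector of these means, we have
\[
x-\E x=\big(x-\psi(g)\big)+\big(\psi(g^0)-\E\psi(g^0)\big)+D-\E D,\qquad D=\psi(g)-\psi(g^0).
\]
By Lemma~\ref{le:conc}, except with probability $\beta/2$, each of the first two terms has inner product at most $tn$ in absolute value with every $f_j$. Moreover,
\[
\E\|D\|_1\le\zeta^{-1/2}\,\E\|g^1\|_1\le n\sqrt{\eta/\zeta}=\beta tn/2 .
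\]
So $\|\E D\|_1\le tn$, and $\|D\|_1\le tn$ except with probability $\beta/2$. Finally, $\E x=c\theta\mu+(1-c)z\one$ is within $\zeta\le t$, in every coordinate, of the fair vector $c\mu+(1-c)z\one$. The five errors add up to at most $\Delta n$.
\end{proof}

\begin{lemma}\label{le:transfer}
Suppose that a scheme has ratio $\alpha\le1$ for all terms of the objective, and that $c=1$ or $z\one$ is fair. Then we can find a $\Delta$-fair solution of value at least $(\alpha-\eps)\OPT$, with the success probability and running time of Theorem~\ref{thm:main}(b)--(e).
\end{lemma}

\begin{proof}
Scale the objective so that the maxima of its terms sum to $1$. We may assume $\eps<\alpha$. Take $\zeta=\min(\Delta/5,\eps/4)$ and $\beta=\eps\zeta^2/64$. A grid of step $\beta$ gives a flat pair with $q[p]\ge\OPT-\beta$.

Let $\tilde v$ be the total expected payoff under the distributions $\tilde\nu_{ij}$. A pair of signs is left unchanged with probability at least $1-\zeta$, so $\tilde v\ge(1-\zeta)q[p]$. Each of the four outcomes has probability at least $(\zeta/4)^2$, so $\tilde v\ge\zeta^2/16=4\beta/\eps$. Together these give $\tilde v\ge(1-\eps/2)\OPT$.

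We round by Lemma~\ref{le:round}. Let $Y=q(x)$ if $x$ is $\Delta$-fair and $Y=0$ otherwise. Then $0\le Y\le1$ and
\[
\E Y\ge\alpha\tilde v-\beta\ge(\alpha-\eps/2)\tilde v+\beta .
\]
With probability at least $\beta$ we therefore have $Y>(\alpha-\eps/2)\tilde v\ge(\alpha-\eps)\OPT$. We draw $O(1/\beta)$ samples.
\end{proof}

Parts (b) and (c) of Theorem~\ref{thm:main} follow from Lemma~\ref{le:transfer} and Fact~\ref{fact:ratios}. Part (d) needs a square-root bound of the kind proved in~\cite{RT}, which we derive for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
We use the threshold scheme of slope $1$. We claim that if the two signs differ with probability $d$ under $\nu$, then the output signs differ with probability at most $2\sqrt d$.

Let $\sigma_i^2=1-m_i^2$, assume $\sigma_1\le\sigma_2$, and put $t=t_{m_1}$. Replacing the second threshold by $t$ changes the outcome with probability $|m_1-m_2|/2\le d$. Under $\nu$, the difference of the two signs has variance at most $4d$ and at least $2(1-\varrho)\sigma_1^2$. Hence
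\[
\frac{\arccos\varrho}{\pi}\le\sqrt{\frac{1-\varrho}2}\le\frac{\sqrt d}{\sigma_1}.
\]
Realize $G_1,G_2$ as the endpoints of the path $G\cos s+\xi\sin s$, for $0\le s\le\arccos\varrho$. By Rice's formula, the expected number of times it crosses the level $t$ is $e^{-t^2/2}\arccos(\varrho)/\pi$. The square $[-|t|,|t|]^2$ lies in the disk of radius $\sqrt2|t|$. Comparing their Gaussian measures gives $m_1^2\le1-e^{-t^2}$, that is, $e^{-t^2/2}\le\sigma_1$. So the outputs differ with probability at most $d+\sqrt d$, and the claim holds.

Now let $q$ be the uncut fraction, $\beta=\eps^2/100$ and $\zeta=\min(\Delta/5,\beta)$, and use a grid of step $\beta$. The distributions $\tilde\nu_{ij}$ cut a fraction of at most $\OPT+2\beta$. By the claim and concavity, the sample of Lemma~\ref{le:round} cuts at most $2\sqrt{\OPT}+\eps/2$ in expectation. By Markov's inequality, with probability at least $\eps/3$ the cut exceeds its expectation by at most $\eps/2$. A sample thus succeeds with probability at least $\eps/3-\beta$, and $O(1/\eps)$ samples suffice.
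\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
By Lemma~\ref{le:transfer}, it is enough to give a scheme with slope $1/2$, center $2\gamma-1$, and ratio $\Omega(\gamma\ln(1/\gamma))$ for the event that both signs are $+1$. Let
\[
K=4e^2,\qquad\lambda^2=\frac\gamma8\ln\frac{2e^2}\gamma\le\frac14 .
\]
For a mean $m$, put $\pi_m=(1+m)/2$ and
\[
a=\frac{\pi_m+\gamma}2,\qquad s=\frac{\lambda\sqrt{\pi_m(1-\pi_m)}}{a},\qquad y=\frac aK\,e^{sG-s^2/2}.
\]
We select the node with probability $\min(1,y)$, whose expectation is at most $a$. If this fails, we select it with the constant probability that brings the total to $a$. The slope and the center are then as required.

Consider two nodes, with parameters indexed by $1$ and $2$, and write $\pi_i=\pi_{m_i}$ and $\pi_{12}=\nu(1,1)$. Using $e^u\ge1+u$ and $a_i\ge\pi_i/2$, we obtain
\[
K^2\,\E[y_1y_2]=a_1a_2e^{\varrho s_1s_2}\ge a_1a_2+\lambda^2(\pi_{12}-\pi_1\pi_2)\ge\lambda^2\pi_{12}.
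\]
It remains to account for the truncation at $1$. We have $s_i^2\le2\lambda^2/a_i$ and $a_i\ge\gamma/2$. Since $\sqrt a\ln(e^2/a)$ increases on $(0,1]$,
\[
s_1^2+s_1s_2\le\frac{4\lambda^2}{\sqrt{a_1\gamma/2}}=\frac{\sqrt{\gamma/2}\,\ln(2e^2/\gamma)}{\sqrt{a_1}}\le\ln\frac{e^2}{a_1}.
\]
Under the probability measure with density proportional to $y_1y_2$, the mean of $y_1$ is $(a_1/K)e^{s_1^2+\varrho s_1s_2}\le1/4$. The same bound holds for $y_2$. By Markov's inequality, this measure gives mass at least $1/2$ to the event $y_1,y_2\le1$. Both nodes are therefore selected with probability at least $\lambda^2\pi_{12}/(2K^2)$.
\end{proof}

\section{Hard Constraints and Hardness of Approximation}

We now ask what happens when the tolerance tends to zero.

\subsection{Vanishing Tolerance}

The randomized exponential time hypothesis states that no randomized algorithm decides 3SAT formulas of size $m$ in time $2^{o(m)}$.

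\begin{theorem}\label{thm:hard}
Assume the randomized exponential time hypothesis, and fix $c,\eps>0$. Consider feasible instances with $r\le n$ constraints, each of which asks to bisect a class of nodes, and let $\Delta=(\log n)^{-c}$. No randomized polynomial-time algorithm finds a $\Delta$-fair solution with ratio $1/2+\eps$ for Max-Cut, or with ratio $\eps$ for positive semidefinite forms.
\end{theorem}

\begin{proof}
A projection game is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,v)\in E$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every constant $\delta>0$, Moshkovitz and Raz~\cite{MR} reduce 3SAT formulas of size $m$, in polynomial time, to games of size $m^{1+o(1)}$ with constant $R$. Satisfiable formulas give satisfiable games. For other formulas, no labeling satisfies more than a $\delta$ fraction of the edges. We take $\delta=\eps/2$.

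\paragraph{Construction}
For each of the $N=2|E|$ incidences between a vertex and an edge, create a table with entries indexed by $\omega\in\{\pm1\}^R$. Each entry is a cloud of $M$ nodes, so $n=N2^RM$. Given $x$, let $y$ be the vector of its averages over clouds. Let $y_v:\{\pm1\}^R\to[-1,1]$ be the average of the tables of vertex $v$.

Choose $e=(u,v)$ and $\omega$ uniformly, and write $(\omega\circ\pi_e)_i=\omega_{\pi_e(i)}$. The two objectives are
\[
q_1(x)=\tfrac12-\tfrac12\E_{e,\omega}\,y_u(\omega\circ\pi_e)\,y_v(-\omega),\qquad
q_2(x)=\E_{v,\omega}\big(\E_{e\mid v}\,y_u(\omega\circ\pi_e)\big)^2 .
\]
The first is the cut function of a weighted graph. The second is a positive semidefinite form.

Let $P$ project every table orthogonally onto the linear functions of $\omega$. Let $b=c/(2+2c)$, and divide the tables into $B=\lceil N^b\rceil$ batches of size $O(N^{1-b})$. For each batch, and each $\sigma$ that is $\pm1$ on the entries of this batch and zero elsewhere, put
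\[
f=\frac{(I-P)\sigma}{R+1}.
\]
The entries of $f$ lie in $[-1,1]$ and are multiples of $1/D$, where $D=(R+1)2^R$.

We turn each $f$ into $2D$ classes. Split every cloud into $2D$ equal parts, arranged in a cycle. The $k$-th class takes from cloud $i$ the $D(1+f_i)$ consecutive parts that start at position $k$. We add the class of all nodes, and we require that every class be bisected.

There are $2^{O(N^{1-b})}$ classes. We can thus choose a multiple $M$ of $2D$ with $r\le n$ and $\log n=\Theta(N^{1-b})$. Since $b<c(1-b)$, we have $B\Delta=o(1)$.

\paragraph{Completeness}
Given a labeling $\ell$, assign the sign $\omega_{\ell(v)}$ to every cloud $\omega$ of every table of $v$. Then $\ip{\one}{x}=0$ and $(I-P)y=0$. A class $C$ derived from $f$ has $\ip{2\one_C-\one}{x}=M\ip fy=0$, so $x$ is fair. In particular, the instance is always feasible. If $\ell$ satisfies all edges, then $q_1(x)=q_2(x)=1$.

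\paragraph{Soundness}
Suppose that the formula is unsatisfiable and $x$ is $\Delta$-fair. Then $|\ip{2\one_C-\one}{x}|\le3\Delta n$ for every class $C$. Averaging over the $2D$ classes of $f$ gives $M|\ip fy|\le3\Delta n$. Taking $\sigma$ to be the sign pattern of $(I-P)y$ in each batch, we get
\[
\frac{\|(I-P)y\|_1}{N2^R}\le3(R+1)B\Delta=o(1).
\]
Let $\kappa_v=\|y_v-Py_v\|_\infty$. As $R$ is constant, $\E_e(\kappa_u+\kappa_v)=o(1)$.

Write $Py_v(\omega)=(1+\kappa_v)\ip{a_v}{\omega}$. The largest value of a linear function on $\{\pm1\}^R$ is the $\ell_1$ norm of its coefficients. Hence $\|a_v\|_1\le1$ and $|y_v(\omega)-\ip{a_v}{\omega}|\le2\kappa_v$.

For $a\in\R^R$, let $(\pi_ea)_j=\sum_{i:\pi_e(i)=j}a_i$, and put $a'_v=\E_{e\mid v}\,\pi_ea_u$. Then $\|a'_v\|_1\le1$, and
\[
q_1(x)=\tfrac12+\tfrac12\E_e\ip{\pi_ea_u}{a_v}+o(1),\qquad q_2(x)=\E_e\ip{\pi_ea_u}{a'_v}+o(1).
\]
Labeling each vertex independently, with probabilities at least the absolute values of its coefficients, shows that both expectations are at most $\delta$.

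An algorithm with either ratio would therefore decide the formula in time $\poly(n)=2^{O(N^{1-b})}=2^{o(m)}$.
\end{proof}

\subsection{Exact Constraints}

Let $W\subseteq\R^n$ be the fair subspace, defined by $\ip{f_j}{x}=0$ for $j\le r$. For a symmetric matrix $A$, let
\begin{align*}
\OPT_W(A)&=\max\{|x^TAx|:\ x\in W\cap[-1,1]^n\},\\
\mathrm{SDP}_W(A)&=\max\{|\ip AX|:\ X\succeq0,\ X_{ii}\le1,\ \mathrm{range}(X)\subseteq W\}.
\end{align*}
These definitions cover positive semidefinite forms, and also bilinear forms with constraints on each side.

\begin{theorem}\label{thm:groth}
Let $K(r)$ be the least number such that $\mathrm{SDP}_W(A)\le K(r)\,\OPT_W(A)$ for all $n$, all symmetric $A$, and all $W$ of codimension at most $r$. Then $K(r)=(2+o(1))\ln r$ as $r\to\infty$. A vector in $W\cap[-1,1]^n$ with ratio $(2+o(1))\ln r$ can be found in randomized polynomial time.
\end{theorem}

\begin{proof}
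For the upper bound we truncate a Gaussian vector and then project it back onto $W$. We first choose the projection.

Write $W=\ker F$, where $F$ has full row rank and columns $F_i$. The $\ell_1$ Lewis weights~\cite{Lew} are numbers $w_i>0$, one for each nonzero column, such that
\[
F_i^TH^{-1}F_i=w_i^2,\qquad\text{where }H=\sum_iF_iF_i^T/w_i .
\]
They exist, and can be computed to any accuracy in polynomial time~\cite{CP}. Their sum is $\tr(H^{-1}H)\le r$. Define $(Rz)_i=F_i^TH^{-1}Fz/w_i$, with $(Rz)_i=0$ for zero columns. Then $FR=F$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lewis}
\|Rz\|_\infty^2\le(Fz)^TH^{-1}Fz\le\sum_iw_iz_i^2 .
\end{equation}
The second step holds because the matrix with entries $F_i^TH^{-1}F_j/\sqrt{w_iw_j}$ is an orthogonal projection.

Let $X$ attain $V=\mathrm{SDP}_W(A)$, and draw $g\sim N(0,X)$, so that $g\in W$. Let $T^2=2\ln(r\ln r)$. Let $\bar g_i$ be $g_i$ clipped to $[-T,T]$, and put
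\[
y_i=\bar g_i/(1-p_i),\qquad p_i=\Pr[|g_i|>T]\le e^{-T^2/2}.
\]
Gaussian integration by parts gives $\E[g_iy_i]=\E g_i^2$. So $z=g-y$ satisfies $\E[zg^T]=0$. The variable $(1-p_i)z_i$ is the component of $g_i-\bar g_i$ orthogonal to $g_i$. Hence
\[
(1-p_i)^2\,\E z_i^2\le\E(|G|-T)_+^2\le e^{-T^2/2}=\frac1{r\ln r}.
\]
By \eqref{eq:lewis}, $\E\|Rz\|_\infty^2=O(1/\ln r)$.

Put $u=y+Rz$. The difference $u-g=Rz-z$ lies in $W$ and is uncorrelated with $g$. Each of its coordinates has second moment $O(1/\ln r)$. Its second moment matrix is therefore $O(1/\ln r)$ times a feasible solution of the relaxation, and
\[
\E|u^TAu|\ge\big(1-O(1/\ln r)\big)V .
\]
On the other hand, $U=\|u\|_\infty$ satisfies $\E U^2\le(2+o(1))\ln r$. Since $u\in W$, we have $|u^TAu|\le U^2\,\OPT_W(A)$. This proves the upper bound on $K(r)$.

The algorithm outputs $u/U$, or $0$ if $U=0$. The value of this vector is at most $V$. Let $\delta=(\ln r)^{-1/2}$, and let $\mathcal E$ be the event that the value exceeds $(1-\delta)V/\E U^2$. For large $r$, the last display gives $\E[U^2\one_{\mathcal E}]\ge\delta/2$. By \eqref{eq:lewis} we have $\E U^4=O(r^2)$. Cauchy--Schwarz now gives $\Pr[\mathcal E]=\Omega(\delta^2/r^2)$, so polynomially many samples suffice.

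For the lower bound we use a random section of the cube, in the spirit of~\cite{NRT}. Fix $\delta\in(0,1)$, and let $n=r$ and $k=\lceil\ln^2r\rceil$. Let $\Gamma$ be an $r\times k$ standard Gaussian matrix. With high probability it has rank $k$, and all its rows have squared norm at most $(1+\delta)k$.

For a fixed unit vector $y$ and large $r$,
\[
\Pr\big[\|\Gamma y\|_\infty^2<(2-\delta)\ln r\big]\le(1-r^{-1+\delta/3})^r\le\exp(-r^{\delta/3}).
\]
We take a union bound over a $1/k$-net of the sphere with at most $(3k)^k$ points. With high probability, $\|\Gamma y\|_\infty^2\ge(2-2\delta)\ln r\cdot\|y\|^2$ for all $y$.

Let $W=\mathrm{range}(\Gamma)$, and let $A\succeq0$ satisfy $\Gamma^TA\Gamma=I$. Then $\OPT_W(A)\le1/((2-2\delta)\ln r)$. The matrix $\Gamma\Gamma^T/((1+\delta)k)$ is feasible and has value $1/(1+\delta)$. Since $\delta$ was arbitrary, the lower bound follows.
\end{proof}

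When $A\succeq0$, the fractional solution can be turned into a set without losing value. While more than $r$ coordinates are fractional, $W$ contains a direction supported on them. By convexity, moving to one of the two endpoints in this direction does not decrease the objective. We then round the remaining coordinates one at a time to the better sign. The result is $x\in\{\pm1\}^n$ with $|\ip{f_j}{x}|\le2r$ for all $j$.

\section{Conclusion and Future Work}

With a tolerance linear in $n$, polynomially many overlapping fairness constraints are compatible, in polynomial time, with every Gaussian scheme whose marginals are fair. For positive semidefinite forms and Max-2SAT under centered constraints, this recovers the unconstrained ratios. For positive semidefinite forms and Max-Cut, the guarantees fail under the randomized exponential time hypothesis once the tolerance shrinks by a polylogarithmic factor.

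We leave two questions open. Our hard instances place each node in many classes, and we do not know whether small groups can be protected at little cost when each node belongs to only a few. We also do not know whether bilinear forms under centered soft constraints can be approximated within the Grothendieck constant. Our argument needs marginals that are affine in the means, and optimal Grothendieck roundings are not known to have this property.

\end{document}
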